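# The best order for tracing convex Pareto fronts without eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical integration traces the Pareto front of a smooth bi-criteria problem at high order, but the error constant depends on the smallest eigenvalue of the scalarized Hessian. We ask which order remains if the constant may not depend on this eigenvalue. We consider two convex, uniformly conflicting objectives in $n$ variables with bounded derivatives up to a fixed order $k\ge3$. We count evaluations of these derivatives and measure the error in the optimal weighted sum values on a compact interval of weights. We prove that the best worst-case order exceeds two by an amount between $c^n/n!$ and $C_k^n/n!$. The main step is a convex example that reuses the same variables on many scales. It also applies to randomized methods and to methods that solve weighted sum problems exactly. A simpler example shows that the best order is $1+k/n$ up to absolute factors.

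## 1 Introduction

A Pareto front is usually computed from a sequence of scalarized problems, and one hopes that smooth objectives allow this sequence to be short. Bolten, Doganay, Gottschalk and Klamroth [4] describe the minimizers of the weighted sums by an ordinary differential equation (ODE) in the weight. For $C^{p+2}$ objectives, a Runge-Kutta method follows its solution at order $p$. Their error constant depends on the smallest eigenvalue $\Lambda$ of the Hessian along the curve, and it degenerates as $\Lambda\to0$. In this paper, we determine how much of the high order can be kept uniformly in $\Lambda$, by any method, for convex and uniformly conflicting objectives.

Later complexity bounds for path following also assume a quantitative form of strong convexity [2, 6, 9]. Without it, sandwich approximation gives order two for convex fronts [12]; see [5, 10] for related bounds on piecewise linear fronts and piecewise constant solution paths. Taylor approximation on a full grid gives order $k/n$ for $C^k$ objectives. We know of no better bounds that are independent of $\Lambda$. It is known that degenerate Hessians cause irregular behavior: shadows of smooth convex bodies need not be $C^2$ [8] (see also [1]), and regularization paths of smooth convex functions can have infinite length [3]. These results do not bound the number of evaluations.

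We show that, for fixed $k\ge3$, the best uniform order exceeds two by $e^{O(n)}/n!$. Section 2 states this precisely and gives a first example, a convex variant of Nesterov's Chebyshev–Rosenbrock function (see [7]). Its order exceeds two by an amount that is exponentially small in $n$. Section 3 contains the main example, which makes the excess factorially small. Its nested cells recall Whitney's function that is not constant on a connected set of critical points [13], but here convexity has to be preserved. Section 4 gives a method showing that the factorial rate is sharp. Its analysis is a quantitative Sard-type estimate in the spirit of Yomdin [14], combined with the elimination of strongly curved variables familiar from Fefferman and Phong [15].

## 2 Pareto tracing without eigenvalue bounds

### 2.1 Notation and main result

Let $k\ge3$, $Q=[-3,3]^n$ and $I=[\frac14,\frac34]$. As in [4], we write $J_\lambda=(1-\lambda)J_0+\lambda J_1$. Let $\mathcal F(n,k)$ be the set of pairs $(J_0,J_1)$ of convex $C^k$ functions on $Q$ with the following properties.

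- (F1) $\|D^jJ_i\|\le10$ for $i=0,1$ and $1\le j\le k$.
- (F2) For each $\lambda\in I$, $J_\lambda$ has a critical point $x(\lambda)\in[-2,2]^n$ with positive definite Hessian.
- (F3) $\|\nabla J_0-\nabla J_1\|\ge1$ at each $x(\lambda)$.

By (F2), the ODE of [4] traces $x(\lambda)$ on all of $I$, but no lower bound on $\Lambda$ is imposed. Condition (F3) says that the objectives are uniformly in conflict.

The values $V(\lambda)=\min_QJ_\lambda$ determine the tangents of the Pareto front, so we measure the error through $V$. An *evaluation* returns both objectives and all their derivatives up to order $k$ at one point. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which a deterministic adaptive method approximates $V$ on $I$ with maximal error $\varepsilon$, for every pair in $\mathcal F(n,k)$. All other computation is free. Put
$$\alpha(n,k)=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)} .$$
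Then $1/\alpha(n,k)$ is the best order of convergence that is uniform in $\Lambda$.

**Theorem 1.** *Let $k\ge3$ and $n\ge1$.*

*(i) We have $\frac12\big(1-(1-\frac2k)^n\big)\le\alpha(n,k)\le\frac nk$.*

*(ii) There are an absolute constant $c>0$ and a constant $C_k$, depending only on $k$, such that*
$$\frac{c^n}{n!}\le\frac12-\alpha(n,k)\le\frac{C_k^n}{n!}.$$

Together, the two parts place $\alpha$ between $(1-1/e)\min\{\frac12,\frac nk\}$ and $\min\{\frac12,\frac nk\}$. For six variables and $C^4$ objectives, the setting in which the shape optimization examples of [4] are solved, no method has uniform order above $128/63$ on $\mathcal F(6,4)$.

From now on, $c$ and $C$ denote positive constants that may depend on $n$ and $k$, but not on $\varepsilon$ or the scale parameters. Dots denote derivatives in an arbitrary fixed direction. For example, $F$ is convex if $\ddot F\ge0$.

### 2.2 Lower bounds from separated critical points

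We use the classical device of hiding a bump where the method has not looked.

**Lemma 2.** *Let $u=\frac12x_1^2+v$ be smooth and convex on $Q$, with $\|D^jv\|\le1$ for $1\le j\le k$. Suppose that, for $|s|\le1$, all minimizers of $u-sx_1$ lie in $[-\frac32,\frac32]^n$. Let $z_1,\dots,z_M\in[-1,1]^n$ be critical points of $v$ with mutual distances at least $2\rho$, where $\rho\le\frac14$. Suppose that $\nabla^2u\succeq\mu\,\mathrm{Id}$ on each ball $B_\rho(z_i)$, where $0<\mu\le\rho^{k-2}$. Then $\mathcal N(c\mu\rho^2)\ge M$.*

*Proof.* Put $\varepsilon=c\mu\rho^2$. Fix a smooth $\psi$ with compact support in the open unit ball and $\psi(0)=1$, and let $b_i=-3\varepsilon\psi((x-z_i)/\rho)$. For small $c$ we have $\|D^jb_i\|\le\mu\rho^{2-j}\le1$ for $1\le j\le k$. In particular, $u+b_i$ is convex.

Consider the pair $u+\nu\|x\|^2\pm2x_1$, and the $M$ pairs obtained by adding $b_i$ to both objectives. The weighted sums of the first pair are $u+\nu\|x\|^2-(4\lambda-2)x_1$. For small $\nu>0$, their minimizers lie in $[-2,2]^n$. A minimizer for the $i$th perturbed pair either lies in $B_\rho(z_i)$ or is the unperturbed minimizer. Hence all these pairs belong to $\mathcal F(n,k)$.

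If $4\lambda-2$ equals the first coordinate of $z_i$, then $z_i$ minimizes $u-(4\lambda-2)x_1$. At this weight, adding $b_i$ lowers $V$ by at least $3\varepsilon-n\nu$, which exceeds $2\varepsilon$ for small $\nu$. A method with fewer than $M$ evaluations misses one of the balls on the unperturbed pair. It then returns the same output for two pairs, and errs on one of them. ∎

**Remark 3.** The proof also allows exact weighted sum solves, each counted as one evaluation at $x(\lambda)$, because adding $b_i$ does not change a minimizer outside $B_\rho(z_i)$. A randomized method with at most $M/4$ evaluations misses some fixed ball with probability at least $3/4$. It therefore succeeds with probability at most $5/8$ on one of two pairs. Our lower bounds thus cover Runge-Kutta tracing with an exact initial value, any step size control and any corrector.

### 2.3 A first example

*Proof of Theorem 1(i).* Taylor polynomials on a grid of mesh $c\varepsilon^{1/k}$ give the upper bound.

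For the lower bound, let $\theta=1-2/k$, let $\kappa>0$ be a small constant, and let $\rho\to0$. Put $\mu_1=1$ and, for $2\le j\le n$,
$$\omega_j=\pi\big\lceil\rho^{-\theta^{n-j+1}}\big\rceil,\qquad \mu_j=\kappa^j\rho^{k\theta^{n-j+1}},\qquad v=\sum_{j=2}^n\mu_j\big(x_j-\sin(\omega_jx_{j-1})\big)^2 .$$
For small $\kappa$ we have $\|D^lv\|\le1$ for $1\le l\le k$, and $20\mu_j\omega_j^2\le\mu_{j-1}$. On $Q$, the second derivative of the $j$th term is at least $\mu_j\dot x_j^2-10\mu_j\omega_j^2\dot x_{j-1}^2$. Hence $\ddot u\ge\frac12\sum_j\mu_j\dot x_j^2$. The minimizers of $u-sx_1$, $|s|\le1$, form the curve $x_1=s$, $x_j=\sin(\omega_jx_{j-1})$, on which $\nabla v=0$.

Choose $x_n\in2\rho\mathbb Z\cap[-1,1]$ and solve backwards along this curve. For given $x_j$, there are $\omega_j/\pi$ solutions $x_{j-1}\in[-1,1]$ with spacing $2\pi/\omega_j\ge\rho^\theta\ge2\rho$. This gives at least $c\rho^{-(1+\theta+\dots+\theta^{n-1})}$ points with mutual distances at least $2\rho$. Lemma 2 with $\mu=\kappa^n\rho^{k-2}/2$ and $\varepsilon=c\rho^k$ yields $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-(1-\theta^n)/2}$. ∎

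## 3 Convex problems with nested cells

In the first example, each variable is made to oscillate only once. We now use about half of the remaining variables at every stage, and all but one of them remain available afterwards.

### 3.1 Exchanging the traced variable

A term $(s-p)^2$ makes the coordinate $p$ of the minimizer follow a parameter $s$. The next lemma hands this role to another coordinate inside a cap of the domain, and removes the old term there. The dependence on $s$ stays quadratic, so short parameter intervals cause no large higher derivatives.

We call $W(s,y)$ *$L$-convex* if $\ddot W\ge-L\dot s^2$. This property is invariant under affine changes of $y$ and under $W\mapsto a^{-2}W(s_0+as,y)$.

**Lemma 4.** *Let $L,L'\ge1$. Let $\mathcal C\subset\mathbb R^m$ be a convex body on which $\|y\|\le L$. Let $D$ be affine, with $\|\nabla D\|\le L$ and $0\le D\le1$ on $\mathcal C$. Let*
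$$W_0=s^2C_0(y)-2sB_0(y)+A_0(y)$$
*be smooth and $L$-convex on $\mathbb R\times\mathcal C$, with coefficients of $C^2$ norm at most $L$, and with $D/L\le A_0\le LD$. Let $p$ be affine and $G$ smooth, both of $C^2$ norm at most $L'$, with $\ddot G\ge-L'\dot p^2$. Put $c_0=1/(160L^2)$.*

*Then there are constants $\delta\in(0,1/(2L')]$ and $L''$, depending only on $m,L,L'$, and a smooth $W_1$, quadratic in $s$, with the following properties.*

*(i) $W_1$ is $L''$-convex, and $W_1=W_0$ where $D\ge\frac34$.*

*(ii) Where $D\le c_0$, we have $W_1=\mathrm{const}+E(y)(s-\delta p)^2+\delta^3G$, with $E\ge1$ and*
$$\big(E(s-\delta p)^2\big)^{\cdot\cdot}\ge\tfrac12\delta^2\dot p^2-L''\dot s^2. \tag{1}$$

*(iii) The function $G$ enters $W_1$ only through a term $\delta^3\chi(D)G$ with a fixed cutoff $\chi$. The $C^j$ norms of $E$ and of all other coefficients are bounded in terms of $j,m,L,L'$ and the $C^j$ norms of the coefficients of $W_0$.*

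*Proof.* Let $\psi$ be smooth, convex and nonincreasing on $[-\frac1{40},\infty)$, equal to $(\xi+\frac1{20})^{-1/3}$ for $\xi\le\frac1{20}$ and to zero for $\xi\ge\frac12$. It exists because the tangent at $\frac1{20}$ reaches zero at $\frac7{20}$. Put $\xi=D-\|y\|^2/(40L^2)$ and $\Psi=\psi(\xi)$. Then
$$\ddot\Psi=\psi''\dot\xi^2+|\psi'|\,\|\dot y\|^2/(20L^2).$$
Hence $\dot\Psi^2\le C\ddot\Psi$ on $\mathcal C$. Where $D\le\frac1{20}$, we also have
$$\Psi\ge1,\qquad\ddot\Psi\ge c\|\dot y\|^2,\qquad\Psi\ddot\Psi\ge4\dot\Psi^2. \tag{2}$$

Let $\chi=\chi(D)$ equal one for $D\le\frac1{40}$ and zero for $D\ge\frac1{20}$. Let $\Theta$ be smooth, convex and nondecreasing, constant up to $1/(80L)$ and equal to the identity from $1/(40L)$ on. Fix $\kappa>0$ with $\kappa\Psi\le1/(160L)$. With a large $M\ge1$ and then a small $\delta$, define
$$W_1=(1-\chi)(W_0-A_0)+Ms^2\Psi+\Theta(A_0+\kappa\Psi)+\chi\Big(M\Psi\big((s-\delta p)^2-s^2\big)+\delta^3G\Big).$$
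The function $\Theta$ acts as the identity where $D\ge\frac1{40}$, and as a constant where $D\le c_0$. This gives the formula in (ii) with $E=M\Psi$, and (iii) follows as well. Note that $A_0=W_0(0,\cdot)$ is convex. We check $L''$-convexity in three regions.

For $D\ge\frac1{20}$ we have $W_1=W_0+(Ms^2+\kappa)\Psi$, and $\Psi=0$ for $D\ge\frac34$. Moreover,
$$(s^2\Psi)^{\cdot\cdot}=2\Psi\dot s^2+4s\dot s\dot\Psi+s^2\ddot\Psi\ge-C\dot s^2,$$
because $\dot\Psi^2\le C\ddot\Psi$.

For $\frac1{40}\le D\le\frac1{20}$, we consider $W_1$ as a polynomial in $s$. By (2), the coefficient of $s^2$ has Hessian at least $cM\,\mathrm{Id}$ for large $M$. The coefficient of $s$ has $C^2$ norm bounded independently of $M$ if $M\delta\le1$. The constant term has Hessian at least $c\kappa\,\mathrm{Id}$ for small $\delta$. We fix $M$ so large that these bounds give $\nabla_y^2W_1\succeq c(1+s^2)\,\mathrm{Id}$. Since $\|\partial_s\nabla_yW_1\|\le C(1+|s|)$ and $|\partial_s^2W_1|\le C$, we obtain $\ddot W_1\ge-C\dot s^2$.

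For $D\le\frac1{40}$ we have $W_1=Ee^2+\delta^3G+\Theta(A_0+\kappa\Psi)$ with $e=s-\delta p$. The last term is convex. By (2),
$$(Ee^2)^{\cdot\cdot}\ge2E\dot e^2+4e\dot e\dot E+4e^2\dot E^2/E\ge E\dot e^2\ge\tfrac12\delta^2\dot p^2-E\dot s^2 .$$
This proves (1). It also absorbs $\delta^3\ddot G$, because $\delta L'\le\frac12$. ∎

### 3.2 One stage of the construction

A family of smooth functions $v(t,y)$ on $\mathbb R^{1+m}$ has *parameters* $(N,d,P)$, where $N,P\ge1\ge d>0$, if the following holds. The parameters vary within the family, but the constants do not.

- (V1) The function $v+Ct^2$ is convex. On each fixed bounded set, $\|v\|_{C^2}\le C$ and $\|v\|_{C^k}\le CP$, with constants that may depend on the set.
- (V2) There are at least $cN$ curves in $[-1,1]^{1+m}$, called *tracks*, that consist of critical points of $v$ and have mutual distances at least $cd$. Along each track, $y_m$ runs through an interval of length at least $c$.
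- (V3) Within distance $cd$ of the tracks, $\nabla^2(v+Ct^2)\succeq cN^{-2}\,\mathrm{Id}$.

For example, $(y_m-t)^2+\sum_{j<m}y_j^2$ has parameters $(1,1,1)$.

**Lemma 5.** *Let $m\ge4$ and $r=\lfloor m/2\rfloor-1$. Let $v'$ be a family on $\mathbb R^{1+(m-1)}$ with parameters $(N,d,P)$. Let $K$ be sufficiently large, with $P\le K^{2r}$. Then there is a family $v$ on $\mathbb R^{1+m}$ with parameters*
$$\big(K^{r+5}N,\ K^{-5}d,\ K^{5k}\big),$$
*such that all minimizers of $v(t,\cdot)$ lie in $[-1,1]^m$.*

*Proof.* **Step 1: cells.** Among $y_2,\dots,y_{m-1}$, choose $r$ disjoint pairs $(p_l,q_l)$. Let
$$\Omega=\{y\in[-1,1]^m:\ q_l\ge p_l^2\text{ for all }l\},\qquad\mathcal T=\tfrac3K\mathbb Z\cap[-\tfrac12,\tfrac12].$$
For $T_1,\dots,T_l\in\mathcal T$, the *local coordinates* $\bar y$ of level $l$ replace $(p_i,q_i)$, $i\le l$, by
$$x_i=K(p_i-T_i),\qquad z_i=K^2(q_i-2T_ip_i+T_i^2).$$
We have $z_i-x_i^2=K^2(q_i-p_i^2)\ge0$ on $\Omega$, and
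$$c\|\dot y\|\le\|\dot{\bar y}\|\le CK^2\|\dot y\|. \tag{3}$$

A *cell* of level $l$ is a set $\Omega\cap\{D_l\le1\}$. Here $D_l$ is a linear combination of $z_1,\dots,z_l$ with constant coefficients at least one, chosen below. On a cell we have $|x_i|\le1$, so distinct cells of one level have distance at least $1/K$. The constraints $q_i\le1$, $i\le l$, are inactive there for large $K$. In local coordinates, all cells of level $l$ are therefore the same convex body, independent of $K$.

We construct a $C$-convex function $W(s,y)$ on $\mathbb R\times\Omega$, level by level. When level $l$ is reached, it has on each cell of that level the form
$$W=\mathrm{const}+a_l^2\Big(E_l(\bar y)(\bar s-x_l)^2+\kappa_l(D_l-x_l^2)\Big),\qquad\bar s=(s-s_0)/a_l. \tag{4}$$
Here $s_0\in[-1,1]$ depends on the cell, $a_l$ is a constant multiple of $K^{-l}$, and $\kappa_l\in(0,1]$ is a constant. The function $E_l\ge1$ has uniformly bounded derivatives of every order.

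We start with $W=(s-p_1)^2+\frac12(q_1-p_1^2)$. It satisfies (4) for $l=1$, with $D_1=z_1$, $s_0=T_1$ and $a_1=1/K$.

Since $0\le x_l^2\le D_l$, the bracket in (4) satisfies the hypotheses on $W_0$ in Lemma 4, with $L$ independent of $K$ and of the cell. For $l<r$, we apply that lemma in every cell with
$$p=p_{l+1},\qquad G=q_{l+1}-p_{l+1}^2+D_l/(c_0K^2).$$
By Lemma 4(i), the modified pieces join smoothly to the old $W$. Now put
$$D_{l+1}=z_{l+1}+D_l/c_0,\qquad\bar s_{\rm old}=\delta(T_{l+1}+\bar s_{\rm new}/K).$$
Then $K^2G=D_{l+1}-x_{l+1}^2$. The new cells lie in $\{D_l\le c_0\}$, so Lemma 4(ii) gives (4) at level $l+1$, with $a_{l+1}=a_l\delta/K$ and $\kappa_{l+1}=\delta$.

**Step 2: inserting $v'$.** In the local coordinates of level $r$, choose a cube $y^*+[-3c_1,3c_1]^m$ inside $\Omega\cap\{D_r\le c_0\}$. This choice does not depend on $K$ or $v'$. Apply Lemma 4 once more in each cell, with
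$$G=v'\big((\bar y-y^*)/c_1\big),\qquad p=(\bar y_1-y_1^*)/c_1 .$$
Thus $p$ is the first argument of $v'$. By (V1), a uniform constant $L'$ is available. We take it large enough for (V3) as well. On the chosen cube,
$$W=\mathrm{const}+a_r^2\big(E(\bar s-\delta p)^2+\delta^3G\big). \tag{5}$$
We call the smaller cubes $y^*+[-2c_1,2c_1]^m$ *protected*. By (3), they have distance at least $10h$ from $\partial\Omega$, where $h=cK^{-2}$.

Each modification is $a_l^2$ times a quadratic polynomial in $(s-s_0)/a_l$. Hence, by (3), the coefficients of $W$ as a polynomial in $s$ have $j$th derivatives at most $CK^{2j}$, for $0\le j\le k$. This includes the term containing $v'$, because $a_r^2P\le C$.

**Step 3: extension beyond $\Omega$.** The signed distance to $\Omega$ is convex and 1-Lipschitz. Let $\varphi$ be its mollification at radius $h$, and let $g=\varphi/h+\|y\|^2/m$. Then $g\le-8$ on the protected cubes, and $g\ge-1$ outside the interior of $\Omega$.

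Let $\gamma$ be smooth and convex, zero up to $-8$ and of slope one from $-7$ on. Let $\chi_1$ be a cutoff equal to one up to $-6$ and to zero from $-5$ on. Put
$$\widehat W=\chi_1(g)W+C_1K^4\gamma(g).$$
For $|s|\le1$, this function is $C$-convex on all of $\mathbb R^m$. Only the region $-6\le g\le-5$ needs a check. There the second term has Hessian at least $(2C_1/m)K^4\,\mathrm{Id}$. The first term has $yy$, $sy$ and $ss$ derivatives bounded by $CK^4$, $CK^2$ and $C$, respectively. A large constant $C_1$ therefore suffices.

For $|s|\le1$, the $j$th derivatives of $\widehat W$ are at most $CK^{6+2j}$ on bounded sets. We also have $|\partial_s\widehat W|+|\partial_s^2\widehat W|\le C$ and $\|\partial_s\nabla_y\widehat W\|\le CK^2$. Finally, $\widehat W=W=O(1)$ on the protected cubes, while $\widehat W\ge cK^4$ outside $\Omega$. All minimizers in $y$ thus lie in $\Omega$.

**Step 4: oscillation.** Put $\omega=K^5$ and
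$$v(t,y)=\omega^{-2}\,\widehat W(\sin\omega t,y).$$
With $s=\sin\omega t$ and $\dot s=\omega\cos(\omega t)\,\dot t$, we have
$$\ddot v=\omega^{-2}\ddot{\widehat W}-\sin(\omega t)\,\partial_s\widehat W\,\dot t^2. \tag{6}$$
Together with the bounds of Step 3, this gives (V1), with $K^{5k}$ in place of $P$.

Take a cell of level $r$ and a track of $v'$, placed in the protected cube, and set $\bar s=\delta p$ along it. By (5), all first derivatives of $\widehat W$ vanish on this curve. The local parameters satisfy $|\bar s|\le1$ at every level, so $|s|\le\frac12+\frac1K\le\frac34$. Each increasing branch of $\sin\omega t$ inside $[-1,1]$ therefore turns the curve into a track of $v$.

There are at least $c\,\omega K^rN$ such tracks. Different branches are $c/\omega$ apart, and different cells are $1/K$ apart. By (3), different tracks of $v'$ in one cell are $cK^{-2}d$ apart. The last coordinate has only been shifted and scaled by $c_1$. This proves (V2).

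For $y$ within $cK^{-2}d$ of these curves, (V3) for $v'$ gives $\ddot G\ge cN^{-2}\|\dot{\bar y}\|^2-L'\dot p^2$. By (1), (3) and (5),
$$\ddot{\widehat W}\ge cK^{-2r}N^{-2}\|\dot y\|^2-C\dot s^2 .$$
Now (6) gives (V3) for $v$. ∎

### 3.3 The factorial lower bound

When $2r>5k$, Lemma 5 can lower the $C^k$ bound from $K^{2r}$ to $K^{5k}$ while keeping the relation between the number of tracks and their curvature. We iterate this.

**Proposition 6.** *Let $n\ge10k+3$ and $\Pi=\prod_{m=10k+3}^{n-1}\frac{5k}{m-3}$. Then $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/2+\Pi/4}$ for all small $\varepsilon$.*

*Proof.* Put $m_0=10k+2$ and $r_m=\lfloor m/2\rfloor-1$. For $m\ge m_0$ we have $r_m\ge5k$ and $2r_m\ge m-3$. Start from the quadratic example with parameters $(1,1,1)$, and apply Lemma 5 for $m=m_0,\dots,n-1$ with
$$K_{m_0}=K,\qquad K_m=K_{m-1}^{5k/(2r_m)} .$$
The hypothesis on $P$ holds at each step, and every $K_m$ is a fixed positive power of $K$. Since $K_m\le K_{m-1}^{1/2}$, the final parameters satisfy
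$$N\ge K^{5k},\qquad d\ge K^{-10},\qquad P\le K^{5k\Pi}.$$

For a large constant $C_2$, the function $u=\frac12t^2+v/(C_2P)$ is convex and satisfies the derivative bounds of Lemma 2. For $|s|\le1$, the minimizers of $u-st$ have $|t|\le\frac32$ and $y\in[-1,1]^{n-1}$.

Take $\rho=cK^{-10}$ and $\mu=cN^{-2}P^{-1}$. Then $\mu\le\rho^{k-2}$ for large $K$, and $\nabla^2u\succeq\mu\,\mathrm{Id}$ within $\rho$ of the tracks. On each track, choose points whose last coordinates are $2\rho$ apart. For $\varepsilon=c\mu\rho^2$, Lemma 2 gives
$$\mathcal N(\varepsilon)\ge cN/\rho\ge c(P\varepsilon)^{-1/2}.$$
Since $\varepsilon\le K^{-10k}$, we have $P\le\varepsilon^{-\Pi/2}$. As $K$ ranges over the large real numbers, $\varepsilon$ takes all small values. ∎

We have $\Pi\le C_k^n/n!$. This proves the right inequality of Theorem 1(ii); the dimensions $n<10k+3$ are covered by enlarging $C_k$.

## 4 Front approximation by bisection

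We now show that the factorial rate cannot be improved. Only derivatives up to order three are used. By Theorem 1(i), we may assume $n\ge2$.

### 4.1 Reduction to a marginal function

By (F2) and (F3), at each $x(\lambda)$ there is a coordinate in which the partial derivatives of $J_0$ and $J_1$ have opposite signs and modulus at least $1/(4\sqrt n)$. Evaluate the objectives on a fixed fine grid in $[-2,2]^n$. Keep the points at which this holds with $1/(8\sqrt n)$.

Near such a point, suppose without loss of generality that $\partial_1J_0>0>\partial_1J_1$. On a cube of fixed size, solve $J_0(X(t,y),y)=t$ for $X$. The function $X$ is concave, so $J_1(X(t,y),y)$ is convex in $(t,y)$. Rescale the cube to $[-2,2]^{1+m}$, where $m=n-1$, and add $C\sum_j(|y_j|-1)_+^4$ with a large $C$. We obtain a convex function $w$ with bounded derivatives of orders one to three. Put
$$\phi(t)=\min_yw(t,y).$$
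The penalty ensures that all $y$ with $w(t,y)\le\phi(t)+1$ lie in $[-\frac32,\frac32]^m$. Since $\phi$ is convex and $\phi-Ct^2$ is concave, $\phi$ is $C^{1,1}$ with $0\le\phi''\le C$.

If the grid is fine enough, each $x(\lambda)$ lies in $[-1,1]^{1+m}$ in one of these boundedly many charts, where the penalty vanishes. Thus $V(\lambda)$ is the minimum, over all charts and $|t|\le1$, of $(1-\lambda)J_0+\lambda\phi(t)$. Here $J_0$ is a known affine function of $t$. It suffices to approximate $\phi$ on $[-1,1]$ with error $O(\varepsilon)$.

By bisection for $X$, the function $w$ and its first two derivatives cost $O(\log\frac1\varepsilon)$ evaluations at accuracy $c\varepsilon$. The center of gravity method minimizes a Lipschitz convex function on a fixed cube up to $O(\eta)$, using $O(\log\frac1\eta)$ values and gradients with errors at most $\eta$ [11]. A value of $\phi$ with error $\varepsilon/10$ therefore costs $O(\log^2\frac1\varepsilon)$ evaluations.

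### 4.2 The method

Cut $[-1,1]$ into equal *windows* $[t_i,t_i+\tau_0]$, where $\tau_0$ is within a factor two of $\varepsilon^{1/(3n)}$. Define
$$\sigma(t,y)=\min_{v\in\mathbb R^m}\Big((1,v)^\top\nabla^2w(t,y)(1,v)+\sqrt{\tau_0}\,\|v\|^2\Big).$$
The minimizing $v$ satisfies $\|v\|^2\le C/\sqrt{\tau_0}$. Hence an $O(\tau_0)$ change of the Hessian changes $\sigma$ by $O(\sqrt{\tau_0})$. If $y$ minimizes $w(t,\cdot)$ and $\phi''(t)$ exists, then $\phi''(t)\le\sigma(t,y)$, because $\phi(t+h)\le w(t+h,y+hv)$ with equality at $h=0$.

For each window, the method takes three steps.

1. Compute $w(t_i,\cdot)$ and $\nabla^2w(t_i,\cdot)$ with error $\tau_0$ on a grid of mesh $\tau_0$. Keep the grid points whose value is within $C\tau_0$ of the smallest one.
2. Let $\widehat\beta_i$ be the largest computed value of $\sigma$ at these points, plus $C\sqrt{\tau_0}$.
3. Approximate $\phi-\widehat\beta_it^2/2$ by piecewise linear interpolation. Bisect an interval whenever the computed midpoint value exceeds the chord by more than $0.3\varepsilon$.

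Step 1 requires $O(\varepsilon^{-1/3})$ grid points over all windows. For suitable constants, every minimizer for a $t$ in window $i$ is within $O(\tau_0)$ of a kept point. Both the minimizers and the kept points lie in
$$Y_i=\{y:\ w(t_i,y)\le\phi(t_i)+C\tau_0\}.$$
Consequently, almost everywhere on the window,
$$\phi''\le\widehat\beta_i\le\max_{y\in Y_i}\sigma(t_i,y)+C\sqrt{\tau_0}. \tag{7}$$

The function in Step 3 is thus concave, and its slope drops by
$$e_i=\int_{t_i}^{t_i+\tau_0}(\widehat\beta_i-\phi'')\,dt .$$
The usual sandwich count applies (cf. [12]). Concavity bounds the error on the final intervals by $O(\varepsilon)$. On a bisected interval of length $h$, the slope drops by at least $c\varepsilon/h$. There are therefore at most $\min\{\tau_0/h,\ Ce_ih/\varepsilon\}$ such intervals. Summing over dyadic $h$ gives $O(1+\sqrt{\tau_0e_i/\varepsilon})$ values of $\phi$ for the window. By Cauchy–Schwarz, the total number of evaluations is at most
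$$C\Big(\varepsilon^{-1/3}+\varepsilon^{-1/2}\big(\textstyle\sum_ie_i\big)^{1/2}\Big)\log^2\tfrac1\varepsilon. \tag{8}$$

### 4.3 The total drop in slope

Write $H(y)=\nabla_y^2w(t_i,y)$. We first show that all near-minimizers of one window have the same flat directions.

**Lemma 7.** *For $y,z\in Y_i$ and every unit vector $v$,*
$$v^\top H(z)v\le C\big(v^\top H(y)v+\tau_0^{1/4}\big)^{1/2}.$$

*Proof.* We omit $t_i$ from the notation. Put $h=v^\top H(y)v$, $a=\tau_0^{1/4}$, $s=\min\{1,\sqrt{h+a}\}$ and $z_s=(1-s)z+sy$. Convexity and Taylor's formula at $y$ give
$$w(z_s+sav)+w(z_s-sav)\le2\phi+C\tau_0+s(a^2h+Ca^3).$$
By Taylor's formula at $z_s$, the left side is at least $2\phi+(sa)^2v^\top H(z_s)v-C(sa)^3$. Since $\|H(z)-H(z_s)\|\le Cs$, we get
$$v^\top H(z)v\le C\big(s+a^2/s^2+(h+a)/s\big)\le C\sqrt{h+a}.\qquad∎$$

**Lemma 8.** *Let $B=600n$ and $\delta_j=\tau_0^{B^{j-n}/4}$ for $0\le j\le n$. For small $\varepsilon$, we have $\sum_ie_i\le C\delta_0^{12}$.*

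*Proof.* **Step 1: types.** At one point of $Y_i$, perform a pivoted Cholesky elimination of $H$. Start with $A=\emptyset$. Add an index to $A$ as long as the Schur complement of $H_{AA}$ has a diagonal entry at least $\delta_{|A|+1}$. We call the final set $A$ the *type* of the window.

There are at most $2^m$ types, so it suffices to bound the sum for one of them. Put
$$\delta=\delta_{|A|},\quad\delta'=\delta^B,\quad R=\delta^{12},\quad\gamma=(\delta')^{1/8},\quad\tau_1=R^{3m+4}.$$
We will use $\tau_0\le(\delta')^4$ and $\gamma\le R^{3m}\tau_1$.

At the chosen point, $\det H_{AA}\ge\delta^2$, so $H_{AA}\succeq c\delta^2\,\mathrm{Id}$. The Schur complement $S$ has norm at most $m\delta'$. For a unit vector $u$, the value $u^\top Su$ equals $v^\top Hv$ for an extension $v$ of $u$ with $1\le\|v\|^2\le C\delta^{-2}$. Lemma 7, applied in both directions, now gives throughout $Y_i$
$$H_{AA}\succeq c\delta^4\,\mathrm{Id},\qquad\|S\|\le C\delta^{-2}\sqrt{\delta'}\le\gamma^2. \tag{9}$$

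Let $z$ denote the coordinates outside $A$, and let $\widetilde w(t,z)=\min_{y_A}w(t,y_A,z)$. This function is convex. Take $y\in Y_i$ with part $z$. The point $y^\circ$ attaining $\widetilde w(t_i,z)$ also lies in $Y_i$, within $C\sqrt{\tau_0}\,\delta^{-4}$ of $y$.

By (9) and the implicit function theorem, $\widetilde w$ is $C^3$ within distance $R$ of $(t_i,z)$. Its Hessian there is the Schur complement of the $AA$ block in $\nabla^2w$. The minimizing $y_A$ has derivative at most $C\delta^{-2}$, so the third derivatives of $\widetilde w$ are at most $C\delta^{-6}\le1/R$. At $(t_i,z)$, near-minimality, (9) and convexity give
$$\|\nabla_z\widetilde w\|\le C\sqrt{\tau_0},\qquad\|\partial_t\nabla_z\widetilde w\|\le C\gamma. \tag{10}$$

Let $\beta_i$ be the maximum of $\partial_t^2\widetilde w(t_i,z)$ over $Y_i$, attained at $z_i$, and put $f_i=\widetilde w(\cdot,z_i)$. In the definition of $\sigma(t_i,y)$, test with the vector that realizes the Schur complement at $y^\circ$. This gives $\sigma(t_i,y)\le\beta_i+C\sqrt{\tau_0}\,\delta^{-8}$, and hence $\widehat\beta_i\le\beta_i+R$ by (7).

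The function $f_i-\phi$ is nonnegative, has bounded second derivative, and is at most $C\tau_0$ at $t_i$. In particular,
$$|f_i'-\phi'|\le C\sqrt{f_i-\phi}\quad\text{on }[-1,1]. \tag{11}$$

**Step 2: returns to a cube.** Partition the $z$-domain into $O(R^{-3m})$ cubes of side $R^3$. Suppose that $z_i$ and $z_l$ lie in the same cube and that $\tau=|t_i-t_l|\le R$. Convexity in $z$ and (10) give
$$0\le f_i(t_l)-\phi(t_l)\le\nabla_z\widetilde w(t_l,z_i)^\top(z_i-z_l)+C\tau_0\le CR^2(\tau+\gamma)^2. \tag{12}$$

Group consecutive windows into *blocks* of length between $\tau_1/2$ and $\tau_1$, except that the last block may be shorter. Within a block, let $\beta_*$ be the smallest $\beta_i$ among the windows of type $A$. Call such a window *good* if $\beta_i\le\beta_*+R$, and *bad* otherwise.

**Step 3: bad windows.** Let $i$ be bad, and let $l$ attain $\beta_*$ in its block. At $t_i$, the function $f_i-f_l$ has value $O(\tau_1^2)$, derivative $O(\tau_1)$ and second derivative at least $R-\tau_1/R$. Its third derivative is at most $2/R$ nearby. Since $f_l\ge\phi$, Taylor's formula yields
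$$f_i(t)-\phi(t)\ge\tfrac14R(t-t_i)^2\qquad\text{for }C\tau_1/R\le|t-t_i|\le cR^2 .$$
By (12), no window at such a distance from $t_i$ belongs to the same cube as $i$.

Thus, in any interval of length $cR^2$, the bad windows of one cube have total length at most $C\tau_1/R$. All bad windows together have length at most $CR^{-3m}R^{-2}\tau_1/R=CR$. As $e_i\le C\tau_0$, they contribute at most $CR$.

**Step 4: good windows.** Fix a block, and put $\bar\beta=\beta_*+2R$ and $\zeta(t)=\phi'(t)-\bar\beta t$. Let $t$ lie in a good window, and let $z$ belong to a minimizer at $t$. Then $\widetilde w(\cdot,z)$ touches $\phi$ from above at $t$, and its second derivative is at most $\bar\beta$ on the whole block. Hence, for all $t'$ in the block,
$$\phi(t')\le\phi(t)+\phi'(t)(t'-t)+\tfrac12\bar\beta(t'-t)^2 .$$
Adding two such inequalities shows that $\zeta$ is nonincreasing on the union of the good windows. For each of them, $e_i\le\zeta(t_i)-\zeta(t_i+\tau_0)$.

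Let $i$ be the first good window of the block. Let $l$ be the last good one with the same cube, and put $\tau=t_l-t_i$. By (11) and (12), $\phi'$ and $f_i'$ differ by at most $CR(\tau+\gamma)$ at both $t_i$ and $t_l$. Moreover, $f_i''\ge\beta_*-R$ on the block. Therefore
$$\zeta(t_i)-\zeta(t_l+\tau_0)\le CR(\tau+\gamma).$$
By monotonicity, this bounds the sum of the drops of all good windows from $i$ to $l$.

Repeat the argument with the first good window after $l$. Each repetition uses a new cube, and the intervals used are disjoint. The block therefore contributes at most $CR(\tau_1+R^{-3m}\gamma)\le CR\tau_1$. There are $O(1/\tau_1)$ blocks, so the good windows contribute at most $CR$. Finally, $R\le\delta_0^{12}$. ∎

*Proof of the left inequality in Theorem 1(ii).* We have $\delta_0^6\le C\varepsilon^{1/(2nB^n)}$. By (8) and Lemma 8,
$$\frac12-\alpha(n,k)\ge\frac1{2n(600n)^n}\ge\frac{c^n}{n!}$$
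with an absolute $c>0$, since $n^n\le e^nn!$. ∎

## 5 Conclusion and Outlook

For convex, uniformly conflicting objectives of fixed smoothness $k\ge3$, the best order of front approximation that is uniform in the smallest Hessian eigenvalue is $2+e^{O(n)}/n!$. Any higher order, including that of Runge-Kutta tracing, must come with a constant that is unbounded as this eigenvalue tends to zero. The examples are strictly convex and infinitely differentiable, and their two objectives differ by a linear function. The obstruction therefore does not come from folds or from a failure of the ODE.

These are worst-case statements for fixed $n$ and $\varepsilon\to0$. They do not contradict fast convergence on an individual problem, and we have not tracked how the multiplicative constants depend on $n$. The exact value of $\alpha(n,k)$ is not determined here. In particular, our example gives a factor of order $k^n$ in front of $1/n!$, while our method uses only three derivatives. It remains open whether higher derivatives allow a method to gain this factor.
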